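\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\sys}{\textsf{StampChain}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Led}{\mathcal{L}}
\newcommand{\refs}{\mathsf{ref}}

\title{Short-Window Fairness via Certified Workshare Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
FruitChains and its recent refinement FairChain make a proof-of-work chain fair
by recording low-difficulty \emph{workshares}. Their guarantee applies to windows
of $\Theta(q\kappa/\delta)$ workshares, where $q$ is the number of workshares per
block, $\kappa$ the security parameter, and $\delta$ the fairness error. Such a
window spans $\Theta(\kappa/\delta)$ blocks, however finely power is sampled.

We give a transformation, \sys, that certifies when each workshare was mined. We
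assume random oracles, network delay at most $\Delta$, a secure host chain, total
power within a constant band, an adversarial fraction bounded away from one half,
and parties that stay online and share a round counter. On a Nakamoto host with
static power, the ownership of every window of $O((q+\kappa)/\delta)$ workshares
is fair. The original definition also asks that miners already held the chain
preceding the window; we obtain that clause only at the original order
$q\kappa/\delta$.

When workshares are frequent enough, the reward of every slot of
$O(\Delta/\delta)$ rounds is split fairly. A minority coalition with a constant
fraction of the power gains at most a factor $1+3\delta$ by deviating. For an
honest group of such size, any online party can confirm a $1-\delta$ portion of
its fair reward $3\Delta$ rounds after the slot ends, although payment still waits
for the host. This slot length is optimal up to a constant factor if the
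adversarial fraction is a positive constant and individual miners' power may vary.
We also show that FairChain's per-height rule can be exploited: in the limit of
many workshares per block, a $10\%$ miner earns $18.4\%$ of the rewards.
\end{abstract}

\section{Introduction}\label{sec:intro}

A proof-of-work (PoW) blockchain should pay each miner in proportion to the work
it performs. Selfish mining~\cite{ES} showed that Bitcoin does not.
FruitChains~\cite{PS} restored proportionality by paying for frequent,
low-difficulty objects that remain valid long enough to survive censorship.

Aumayr, Avarikioti, Karakostas, Kreder, and Shastry~\cite{AAKKS} call these
objects \emph{workshares}. Their protocol, FairChain, aims at a much shorter time
scale: its Proportional Reward Splitting (PRS) rule divides the reward of each
single height among the workshares of that height. Their main theorem establishes
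consistency, growth, and $\delta$-approximate fairness, the last two for windows
of at least
\[
  160\,q\kappa/\delta
\]
workshares. Here $q$ is the ratio of the workshare rate to the block rate, and the
security parameter $\kappa$ also serves as the host's confirmation depth.

The theorem and the reward rule thus work at different scales. The window covers
$160\kappa/\delta$ blocks, and increasing $q$ does not shorten it. A sharper
analysis cannot remove the product $q\kappa$, because an adversary can hold its
workshares back for $\kappa$ blocks and then publish them together in a block of
its own. Nor does fairness over long windows imply fair payment per height. A
miner chooses which recent height its workshares point to, and we show that this
choice is profitable.

Both problems arise because the chain locates a workshare in time only to within
$\Theta(\kappa)$ blocks. Our transformation, \sys, reduces this uncertainty to
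$O(\Delta)$ rounds plus the time needed to mine $O(\kappa)$ workshares. It
separates the deadline for \emph{sending} a workshare from the deadline for
\emph{recording} it. Each party checks locally that a workshare arrived promptly
and refers to recent workshares. A committee sampled by PoW later reports these
checks on the host chain, and its majority decides. The adversary may delay the
report, but it can neither exclude an honest workshare nor include one that every
honest party rejected.

The local check has three grades. They enclose the committee's eventual decision
between two sets that each party knows after $3\Delta$ rounds. A party can
therefore compute a safe lower bound on anyone's reward without waiting for the
host.

These gains need assumptions that we state in Section~\ref{sec:model}. In
particular, parties stay online, share a round counter, and know a bound on the
delay. The ingredients of the construction have precedents: freshness through
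references~\cite{Sieve}, graded acceptance~\cite{AD,FM}, and PoW-sampled
committees that report on timing~\cite{GKL,KLS}. The closest guarantee is the fast
fairness of Garay, Kiayias, and Shen~\cite{GKS}, which takes \emph{expected}
constant time and uses a dedicated consensus protocol. Our bounds on the window
and on the confirmation time are fixed, hold for all windows at once with
overwhelming probability, and apply on top of an unchanged longest-chain rule.

\mypar{Summary of Contributions and Roadmap}
In the model of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item \sys{} (Section~\ref{sec:protocol}) has fair ownership and, after a start-up
period, steady growth over short windows. On a Nakamoto host with static power,
$16(4q+\kappa)/\delta$ workshares suffice in place of $160q\kappa/\delta$
(Theorem~\ref{thm:main}, Corollary~\ref{cor:nak}). The fairness definition
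of~\cite{PS,AAKKS} has an additional prefix clause, which their incentive
arguments do not use. We satisfy it for windows of $O(q\kappa/\delta)$ and do not
improve that order.
\item With a high enough workshare rate and total power in a constant band,
rewards are fair in every slot of $O(\Delta/\delta)$ rounds and can be confirmed,
up to a $\delta$ portion of the fair amount, $3\Delta$ rounds later. Honest mining
is a $3\delta$-equilibrium in each slot separately. These statements concern
groups with a constant fraction of the power (Theorem~\ref{thm:reward}).
\item If individual power may vary and $\delta\le\rho/3$, every rule that is fair
in each slot against an adversarial fraction $\rho$ needs slots of
$\Omega(\rho\Delta/\delta)$ rounds, for large total power
(Theorem~\ref{thm:lower}).
\item Under PRS, in the limit of many workshares per block, every minority
coalition profits from pointing its workshares at the parent of the tip. The gain
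factor is asymptotic to $\ln(1/\rho)$ as $\rho\to0$
(Proposition~\ref{prop:attack}).
\end{itemize}

\section{Model and Notation}\label{sec:model}

We use the round-based model of~\cite{GKL,PSS,AAKKS}, with parties that are always
online and whose mining power may change.

\subsection{Notation and Cryptographic Primitives}

Table~\ref{tab:notation} lists the basic parameters, all of which are known to the
protocol. An interval $[a,b]$ is a set of integer rounds and is empty if $b<a$. We
write $\preceq$ for the prefix relation.

\begin{table}[t]
\centering
\caption{Basic parameters. The values $\rho$ and $\sigma$ are constants.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\kappa$, $\rmax$ & security parameter; number of rounds, polynomial in $\kappa$\\
$\Delta\ge1$ & bound on the network delay\\
$n_r\in[n,\sigma n]$ & total number of mining queries available in round $r$\\
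$\rho<1/2$ & bound on the adversary's fraction of those queries\\
$\eta=1-2\rho$ & honest advantage\\
$p$, $p_f$ & probability that a query gives a block, resp.\ a workshare\\
$q=p_f/p$, $F=np_f$ & workshares per block; minimum workshare rate per round\\
$u$ & liveness parameter of the host\\
\bottomrule
\end{tabular}
\end{table}

The mining function $H$ and the digest function $d$ are independent random oracles
with $\lambda\ge2\kappa$ output bits. Evaluating $H$ costs one mining query.
Evaluating $d$ is free, as is checking a claimed value of $H$~\cite{PSS}. We read
outputs of $H$ as numbers in $[0,1)$ and ignore the negligible rounding of
thresholds.

\subsection{Execution Model}

\mypar{Parties and network}
All parties are online from round $1$ and know the round number. A message
diffused by an honest party in round $r$ reaches every honest party by the start of
round $r+\Delta$. Subject to this, the adversary schedules all deliveries. It runs
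in polynomial time and is rushing: it sees the honest messages of a round before
acting in that round. It may corrupt parties adaptively at the start of a round,
and corruption is permanent. An object is \emph{honest} if its miner was honest in
the round of mining.

\mypar{Mining power}
After the corruptions of round $r$, the environment gives each party a budget of
mining queries. The budgets sum to $n_r\in[n,\sigma n]$, and those of the corrupted
parties sum to at most $\rho n_r$. A party learns only its own budget, and an
honest party spends all of it. The \emph{static} case, with $n$ parties making one
query each and $\sigma=1$, is the setting of~\cite{PS,AAKKS}. For an interval $J$
of the execution, let
\[
  W(J)=p_f\sum_{r\in J}n_r, \qquad\text{so that}\qquad F|J|\le W(J)\le\sigma F|J|.
\]

\mypar{Host}
At the start of round $r$, each honest party $P$ holds a settled ledger
$\Led_P(r)$. The host is \emph{secure with parameter $u$} if the following hold,
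except with negligible probability, when it runs together with our transformation.
\begin{description}
\item[(H1)] Honest ledgers only grow, any two are comparable under $\preceq$, and
$\Led_P(r)\preceq\Led_{P'}(r+u)$ for honest $P,P'$.
\item[(H2)] An entry diffused by an honest party in round $r$ is in $\Led_P(r+u)$
for every honest $P$.
\end{description}
Increasing $u$ preserves both, so we take $u$ to be an integer with
$u\ge\max\{\Delta,8\kappa/(\eta n)\}$.

Consider the static case, and let $\alpha=1-(1-p)^{(1-\rho)n}$. An environment is
\emph{compliant} if $\alpha(1-2(\Delta+1)\alpha)\ge c\rho np$ for a constant $c>1$.
In compliant environments $np\Delta<1$, and the consistency, growth, and quality of
Nakamoto's protocol give (H1) and (H2) with $u=O(\kappa/(np))$~\cite{PSS,PS}. This
analysis is unaffected by extra fields in the hashed string, a fact on which
FruitChains and FairChain also rely.

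\subsection{Property Definitions}

In every round, each honest party outputs a \emph{chain} of records. The protocol
is \emph{$0$-consistent} if any honest chain is a prefix of every honest chain of
the same or a later round. It has \emph{growth} $(T_0,g_0,g_1)$ if, for all
$T\ge T_0$, honest chains gain at least $T$ records in any $t\ge T/g_0$ rounds and
at most $T$ records in any $t\le T/g_1$ rounds.

A \emph{selection} $S$ names a set of honest parties in each round, before the
queries of that round are answered. It is a \emph{$\phi$-selection} if these
parties hold at least $\phi n_r$ queries in every round $r$. A record is
\emph{mined by $S$} if its miner was selected in the round of mining.

\begin{definition}[Fairness]\label{def:fair}
A protocol has \emph{ownership fairness} $(T_0,\delta)$ if, for every constant
$\phi>0$ and every $\phi$-selection $S$, the following holds except with negligible
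probability: among any $T\ge T_0$ consecutive records of an honest chain, at least
$(1-\delta)\phi T$ were mined by $S$. It has \emph{prefix fairness} $(T_0,\delta)$
if this remains true when a record is counted only if its miner's chain, in the
round of mining, contained all records preceding the window.
\end{definition}

Prefix fairness is the notion called fairness in~\cite{PS,AAKKS}. For incentives we
use their multiplicative notion. Honest mining is an \emph{$\epsilon$-equilibrium}
for a coalition if, with overwhelming probability, no deviation raises its reward
by more than a factor $1+\epsilon$ while all other parties stay honest.

\section{The StampChain Protocol}\label{sec:protocol}

\sys{} adds two kinds of objects to the host. Workshares measure mining power, and
\emph{ballots} report which workshares were timely. Both come from the queries that
already produce blocks, following the 2-for-1 technique of~\cite{GKL}. The derived
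parameters are
\begin{gather*}
  w=\lceil 2\kappa/F\rceil,\qquad B=7\Delta+w,\qquad
  \nu=8\kappa/\eta,\qquad p_v=\nu/(nu),\\
  D=\lceil 43\sigma/\eta\rceil\,u,\qquad \Lambda=3D+u+2\Delta .
\end{gather*}
The committee size $m$ is the least odd integer with $m\ge19\sigma\nu/\eta$. Since
$\nu\ge8$, we have $m\le20\sigma\nu/\eta$. The value $B$ will bound the uncertainty
of a certified timestamp, $D$ the time to elect a committee, and
$\Lambda=O(\sigma u/\eta)$ the time to settle.

\subsection{Workshares and Ballots}

A mining query is made on a header
\[
  x=\langle \mathsf{host};\ \mathsf{rec},\mathsf{pk},\tau,d(\refs);\
  e,s,d(\mathsf{list});\ \mathsf{ctr}\rangle .
\]
Here $\mathsf{host}$ is the host's candidate block header, $\mathsf{rec}$ a record
from the environment, $\mathsf{pk}$ a payout key, $\tau\ge1$ a timestamp, and
$\mathsf{ctr}$ a nonce. The list $\refs$ contains hashes of workshares. The pair
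$(e,s)$ names a committee, and $\mathsf{list}$ contains workshare headers.

If $H(x)<p$, then $x$ gives a block of the host. If $H(x)<p_f$, then $x$ together
with its hash and the opening $\refs(x)$ is a \emph{workshare}. If $H(x)<p_v$, then
$x$ together with its hash and the opening $\mathsf{list}(x)$ is a \emph{ballot}.
Ballots are submitted to the host as ledger entries. We identify objects by their
headers.

\subsection{Main Protocol}

\mypar{Grades}
For a timestamp $\tau$, define the reference interval
\[
  I(\tau)=[\tau-4\Delta-w+1,\ \tau-4\Delta].
\]
For $g\in\{1,2,3\}$, party $P$ fixes a set $G^g_P(\tau)$ at the start of round
$\tau+g\Delta$. It consists of the workshares $x$ with timestamp $\tau$ such that
\begin{enumerate}
\item[(a)] $P$ received $x$ by round $\tau+g\Delta$; and
\item[(b)] $\refs(x)$ contains the hash of every workshare with timestamp in
$I(\tau)$ that $P$ received by round $\tau-g\Delta$.
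\end{enumerate}
A party counts its own workshares as received when it mines them. Condition (a)
limits backdating, and condition (b) limits mining in advance. Both become weaker
as $g$ grows.

\mypar{Committees}
Committees are read from the settled ledger. Committee $0$ is complete by
convention, its seed $s_0$ is the genesis hash, and $\mu_0=0$. Once committee $e$
is complete, committee $e+1$ consists of the first $m$ distinct ballots in the
ledger that carry the pair $(e+1,s_e)$. It is \emph{complete} when there are $m$ of
them. Its seed $s_{e+1}$ is then the digest of the list of their hashes, and
$\mu_{e+1}$ is the median of their timestamps.

For $e\ge1$, committee $e+1$ \emph{rules on} the timestamps $\tau\ge1$ with
\[
  \mu_{e-1}<\tau+2\Delta\le\mu_e .
\]
Committee $1$ rules on no timestamp.

\mypar{One round}
Besides running the host, an honest party $P$ does the following in round $r$.
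\begin{enumerate}
\item It relays every newly received workshare, whatever its timestamp, and fixes
the graded sets that are due.
\item It sets $\tau=r$ and lets $\refs$ contain the hashes of all received
workshares with timestamp in $I(r)$.
\item It finds the last committee $e$ that is complete in $\Led_P(r)$ and uses the
pair $(e+1,s_e)$. It lets $\mathsf{list}$ be the union of the sets $G^2_P(\tau')$
fixed so far, over the timestamps $\tau'$ on which committee $e+1$ rules.
\item It makes its queries, each with a fresh random $\lambda$-bit nonce, and
diffuses every object found.
\end{enumerate}

\subsection{Chain Extraction}

A workshare with timestamp $\tau$ is \emph{certified} if it is listed by more than
$m/2$ ballots of the committee that rules on $\tau$. Let $C(\tau)$ be the set of
these workshares. For an interval $J$, let $C(J)$ and $G^g_P(J)$ denote the unions
over $\tau\in J$. In round $r$, a party outputs the chain $C([1,r-\Lambda])$,
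ordered by timestamp and then by hash.

\subsection{Reward Mechanism}

\mypar{Reward rule}
The rounds are partitioned into \emph{slots} of $L$ consecutive rounds. The reward
of slot $J$, normalized to $1$, is divided equally among the workshares of $C(J)$
and paid to their keys.

\mypar{Early confirmation}
Let $J=[a,b]$ be a slot. In round $b+3\Delta$, party $P$ \emph{confirms} the amount
$1/|G^3_P(J)|$ for each workshare in $G^1_P(J)$. This computation does not consult
the host.

\section{Theoretical Analysis}\label{sec:analysis}

We state the two guarantees first. We then prove freshness, consistency, growth,
and fairness, and finally the statement about rewards. Throughout, we consider only
timestamps $\tau\le\rmax-\Lambda$, which have time to settle.

\subsection{Main Theorem}

For $J=[a,b]$, write $J^+=[a-4\Delta-w+1,\ b+3\Delta-1]$. Thus $|J^+|=|J|+B-2$.

\begin{theorem}[Security of \sys]\label{thm:main}
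Assume the model of Section~\ref{sec:model} and a host that is secure with
parameter $u$. For any $p_f$ and any constant $0<\delta<1$, put
\[
  T_0=\frac{16\sigma(4F\Delta+\kappa)}{\delta},\qquad
  T_1=T_0+\frac{8\sigma F\Lambda}{\delta}.
\]
Except with negligible probability, \sys{} has:
\begin{enumerate}
\item[(i)] \emph{timeliness}: for every interval $J$, the set $C(J)$ contains all
honest workshares mined in $J$, and all of its members were mined in $J^+$;
\item[(ii)] $0$-consistency;
\item[(iii)] growth $(T_0,g_0,g_1)$ from round $\Lambda$ on, where
$g_0=(1-\delta)(1-\rho)F$ and $g_1=(1+\delta)\sigma F$;
\item[(iv)] ownership fairness $(T_0,\delta)$ and prefix fairness $(T_1,\delta)$.
\end{enumerate}
\end{theorem}

The window $T_0$ does not depend on the speed of the host. Part (ii) comes from
waiting $\Lambda$ rounds before output, and we do not count it as an improvement.

\begin{corollary}\label{cor:nak}
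In the static case, with a Nakamoto host in a compliant environment,
$T_0\le16(4q+\kappa)/\delta$ and $T_1=O(q\kappa/\delta)$.
\end{corollary}

\begin{proof}
Here $\sigma=1$ and $F\Delta=q\cdot np\Delta<q$. Moreover,
$F\Lambda=O(Fu/\eta)=O(q\kappa)$ because $\eta$ is a constant. \qed
\end{proof}

\begin{theorem}[Rewards]\label{thm:reward}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\delta\le1/3$,
$0<\phi\le1$, and
\[
  L\ \ge\ L_0=\max\Big\{\frac{6\sigma B}{\delta},\ \frac{36\kappa}{\phi\delta^2F}\Big\}.
\]
Fix a selection $S$. Except with negligible probability, the following hold for
every slot $J=[a,b]$ and every party $P$ that is honest in round $b+3\Delta$.
\begin{enumerate}
\item[(i)] Every workshare is eventually paid at least the amount that $P$ confirms
for it in round $b+3\Delta$.
\item[(ii)] For every honest workshare mined in $J$, party $P$ confirms at least
$(1-2\delta/3)/W(J)$. If $S$ holds a fraction $\psi\ge\phi$ of the total budget of
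$J$, then $P$ confirms at least $(1-\delta)\psi$ in total for the workshares mined
by $S$ in $J$.
\item[(iii)] Suppose that a fixed coalition holds a fraction $\psi\in[\phi,\rho]$
of the budget in every round and that all other parties are honest. Under any
strategy, the coalition is paid at most $(1+\delta)\psi$ for $J$.
\end{enumerate}
Hence honest mining is a $3\delta$-equilibrium for such a coalition in each slot,
and also for any weighted sum of slot rewards with fixed nonnegative weights.
\end{theorem}

Since $B\le8\Delta+2\kappa/F$, a rate $F\ge\kappa/(\phi\delta\Delta)$ gives
$L_0\le60\sigma\Delta/\delta$. With $L=\lceil L_0\rceil$, an honest workshare is
then confirmed within $O(\sigma\Delta/\delta)$ rounds of being mined. This time
depends on neither $\kappa$ nor $u$.

\subsection{Typical Executions}\label{sec:typical}

A \emph{class} is a set of mining queries whose membership is determined before
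each query is answered. We use four classes: all queries, the honest ones, the
adversarial ones, and those of $S$.

\begin{lemma}\label{lem:conc}
Fix a class, a threshold $\pi$, and numbers $0<\varepsilon\le1$ and $k>0$. For an
interval $J$, consider the queries of the class made in $J$ on new inputs. Let
$X(J)$ count those with hash below $\pi$, and let $\bar X(J)$ be $\pi$ times their
total number. Except with probability $2\rmax^2e^{-k}$, every interval $J$
satisfies
\begin{equation}\label{eq:conc}
  |X(J)-\bar X(J)|\le\varepsilon\bar X(J)+k/\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Fix $J$ and $\theta\in\{\varepsilon,-\varepsilon\}$. Given the past, the success
indicator $Z$ of a counted query satisfies
$\mathbb{E}[e^{\theta Z}]\le e^{\pi(e^\theta-1)}\le e^{\pi(\theta+\theta^2)}$. So
$\exp(\theta(X-\bar X)-\theta^2\bar X)$, updated query by query, is a
supermartingale that starts at $1$. By Markov's inequality, its final value exceeds
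$e^k$ with probability at most $e^{-k}$. A union bound over $\theta$ and $J$
finishes the proof. \qed
\end{proof}

As \eqref{eq:conc} holds for all intervals at once, we may apply it to intervals
that depend on the execution. For upper bounds we may replace the number of queries
made by the budget. We call an execution \emph{typical} if the following hold.
\begin{description}
\item[(T1)] The host satisfies (H1) and (H2).
\item[(T2)] The oracles have no collisions, and every honest mining query has a new
input. No oracle output occurs in a query or message before the oracle is first
evaluated on the corresponding input.
\item[(T3)] An honest workshare is mined in every $w$ consecutive rounds.
\item[(T4)] Inequality \eqref{eq:conc} holds for the constantly many choices of
class, $\pi$, $\varepsilon$, and $k$ used below. Each of them has
$k=\Omega(\kappa)$.
\end{description}

Condition (T2) fails with probability $\mathrm{poly}(\kappa)2^{-\lambda}$, because
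each new output or nonce is uniform and only polynomially many $\lambda$-bit
strings precede it. Any $w$ rounds contain at least $nw/2$ honest queries, and
$(1-p_f)^{nw/2}\le e^{-\kappa}$. So (T3) adds at most $\rmax e^{-\kappa}$ to the
failure probability. Executions are therefore typical except with negligible
probability, and we fix a typical one.

An object is \emph{mined} when $H$ is first evaluated on its header. By (T2), an
object is mined before it is received. Also, if a header $x$ contains the digest of
a list that contains $H(y)$, then $x$ is mined after $y$.

\subsection{Workshare Freshness}

Whenever we write $G^g_P(\tau)$, the party $P$ is honest in round $\tau+g\Delta$,
and hence in all earlier rounds.

\begin{lemma}\label{lem:grades}
For all such parties $P,P'$:
\begin{enumerate}
\item[(i)] every honest workshare mined in round $\tau$ is in $G^1_P(\tau)$;
\item[(ii)] $G^g_P(\tau)\subseteq G^{g+1}_{P'}(\tau)$ for $g\in\{1,2\}$;
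\item[(iii)] every member of $G^3_P(\tau)$ was mined in $[\tau,\tau]^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By relaying, a workshare that one honest party receives by round $r$ reaches all
honest parties by round $r+\Delta$.

(i) Let the honest party $M$ mine $x$ in round $\tau$. Then $P$ receives $x$ by
round $\tau+\Delta$. Any workshare with timestamp in $I(\tau)$ that $P$ received by
round $\tau-\Delta$ reached $M$ by the start of round $\tau$. Its hash is therefore
in $\refs(x)$.

(ii) Let $x\in G^g_P(\tau)$. Then $P'$ receives $x$ by round $\tau+(g+1)\Delta$.
Any workshare with timestamp in $I(\tau)$ that $P'$ received by round
$\tau-(g+1)\Delta$ reached $P$ by round $\tau-g\Delta$. Its hash is in $\refs(x)$
by condition (b) for $P$.

(iii) Let $x\in G^3_P(\tau)$. Since $P$ holds $x$ at the start of round
$\tau+3\Delta$, it was mined by round $\tau+3\Delta-1$. The lower bound is trivial
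if $\tau-4\Delta-w+1\le1$. Otherwise, (T3) gives an honest workshare $y$ mined in
$I(\tau)$. Its timestamp lies in $I(\tau)$, and $P$ receives it by round
$\tau-3\Delta$. Thus $H(y)\in\refs(x)$, and $x$ was mined after $y$. \qed
\end{proof}

\subsection{Workshare Consistency}

By (H1), honest parties never disagree on a complete committee. Let $t_0=1$, and
let $t_e$ be the first round at whose start committee $e$ is complete in some
honest ledger. It is complete in all honest ledgers from round $t_e+u$ on.

\begin{lemma}\label{lem:committee}
Let $e\ge0$ be such that $t_e$ exists.
\begin{enumerate}
\item[(i)] If $t_e+D\le\rmax$, then $t_{e+1}$ exists and $t_{e+1}\le t_e+D$.
\item[(ii)] If $t_{e+1}$ exists, then more than half of the ballots of committee
$e+1$ are honest, and $t_e\le\mu_{e+1}<t_{e+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:conc} with $\pi=p_v$, $\varepsilon=\eta/2$, and $k=\kappa$. The
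additive error is then $\nu/4$. Each round contributes between $\nu/u$ and
$\sigma\nu/u$ to $p_v\sum_r n_r$. Since
$(1-\varepsilon)(1-\rho)=(1-\eta/2)(1+\eta)/2\ge1/2$, the number of honest ballots
mined in any $\ell$ consecutive rounds is at least
\begin{equation}\label{eq:ballots}
  \frac{\ell\nu}{2u}-\frac{\nu}{4}.
\end{equation}

(i) Suppose that committee $e+1$ is incomplete in all honest ledgers through round
$t_e+D$. Then all honest parties mine for it during $[t_e+u,t_e+D-u]$. By (H2), the
ballots they find there are in every honest ledger in round $t_e+D$. By
\eqref{eq:ballots}, their number is at least
$(43\sigma/\eta-2)\nu/2-\nu/4\ge20\sigma\nu/\eta\ge m$, a contradiction.

(ii) We prove the honest majority by induction on $e$, together with the claim
\begin{quote}
$(*_e)$\quad no ballot with the pair $(e+1,s_e)$ is mined before round $t_e-2u$.
\end{quote}
The claim $(*_0)$ is trivial. Assume $(*_e)$, and define
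\[
  K=[t_e+u,\ t_{e+1}-1-u],\qquad V=p_v\sum_{r\in K}n_r .
\]
During $K$, all honest parties mine for committee $e+1$. The ballots they find
there are in every honest ledger in round $t_{e+1}-1$, when that committee is still
incomplete. Hence \emph{all honest ballots mined in $K$ belong to the committee}.

By $(*_e)$, all $m$ members were mined in $[t_e-2u,t_{e+1}-1]$. This interval has
at most $4u$ rounds outside $K$, also when $K$ is empty. Therefore
\[
  19\sigma\nu/\eta\ \le\ m\ \le\ \tfrac32(V+4\sigma\nu)+\nu/4,
\]
which gives $V\ge8\sigma\nu/\eta$. The number of honest members minus the number of
adversarial members is thus at least
\begin{align*}
  &(1-\varepsilon)(1-\rho)V-(1+\varepsilon)\rho(V+4\sigma\nu)-\nu/2\\
  &\qquad\ge\ \eta V/2-3\sigma\nu-\nu/2\ \ge\ \sigma\nu/2\ >\ 0 .
\end{align*}

The bound on $V$ also gives $|K|\ge8u$. By \eqref{eq:ballots}, an honest ballot $y$
is mined in the last $u$ rounds of $K$, so not before round $t_{e+1}-2u$. It
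belongs to the committee, so $s_{e+1}$ is the digest of a list containing $H(y)$.
Every header containing $s_{e+1}$ is then mined after $y$. This proves $(*_{e+1})$.

Finally, an honest member was mined when its miner already had committee $e$, and
before round $t_{e+1}$. Its timestamp therefore lies in $[t_e,t_{e+1}-1]$. As more
than half of the timestamps lie in this interval, so does their median. \qed
\end{proof}

In particular, the sequences $(t_e)$ and $(\mu_e)$ are strictly increasing, and at
most one committee rules on each timestamp. The next lemma encloses its decision
between two locally known sets.

\begin{lemma}\label{lem:sandwich}
From round $\tau+\Lambda$ on, all honest parties know the same set $C(\tau)$. For
every party $P$ that is honest in round $\tau+3\Delta$,
\[
  G^1_P(\tau)\subseteq C(\tau)\subseteq G^3_P(\tau).
\]
\end{lemma}

\begin{proof}
Let $e\ge1$ be least with $t_e\ge\tau+2\Delta$. By Lemma~\ref{lem:committee}(i),
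this index exists and $t_{e+2}<\tau+2\Delta+3D$. Since
$\mu_{e+1}\ge t_e\ge\tau+2\Delta$, some committee $j+1$ with $1\le j\le e+1$ rules
on $\tau$. It is complete in all honest ledgers by round
$t_{e+2}+u\le\tau+\Lambda$.

An honest ballot of this committee is mined in a round
$r\ge t_j>\mu_j\ge\tau+2\Delta$. Its miner $M$ has fixed $G^2_M(\tau)$ by then, so
the workshares with timestamp $\tau$ that it lists are exactly $G^2_M(\tau)$.

If $x\in G^1_P(\tau)$, then by Lemma~\ref{lem:grades}(ii) every honest member lists
$x$. These members form a majority, so $x\in C(\tau)$. Conversely, if
$x\in C(\tau)$, the majority that lists $x$ contains an honest ballot. Then
$x\in G^2_M(\tau)\subseteq G^3_P(\tau)$ for its miner $M$. \qed
\end{proof}

Every round has an honest party, so Lemmas~\ref{lem:grades} and~\ref{lem:sandwich}
give Theorem~\ref{thm:main}(i). In round $r$, all honest parties output the same
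chain $C([1,r-\Lambda])$, and later rounds only append to it. This gives
Theorem~\ref{thm:main}(ii).

\subsection{Workshare Growth}

From $FB\le8F\Delta+2\kappa$ we obtain, for every $T\ge T_0$,
\begin{equation}\label{eq:blur}
  \sigma FB\le\delta T/8 .
\end{equation}
We use \eqref{eq:conc} with $\pi=p_f$, $\varepsilon=\delta/4$, and
$k=\delta^2T_0/32\ge\delta\kappa/2$. The additive error is at most $\delta T/8$.
Between rounds $r\ge\Lambda$ and $r+t$, the chain gains exactly $C(J)$, where
$J=[r-\Lambda+1,r-\Lambda+t]$.

\mypar{Lower bound}
Let $t\ge T/g_0$. By timeliness, $C(J)$ contains all honest workshares mined in
$J$. Hence
\[
  |C(J)|\ge\frac{1-\delta/4}{1-\delta}\,T-\frac{\delta T}{8}
  \ge\Big(1+\frac{3\delta}{4}-\frac{\delta}{8}\Big)T\ge T .
\]

\mypar{Upper bound}
Let $t\le T/g_1$. All members of $C(J)$ were mined in $J^+$. Using \eqref{eq:blur}
and $(1+\delta/4)/(1+\delta)\le1-3\delta/8$, we get
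\[
  |C(J)|\le\Big(1+\frac\delta4\Big)\sigma F(t+B)+\frac{\delta T}{8}
  \le\Big(1-\frac{3\delta}{8}+\frac{5\delta}{32}+\frac{\delta}{8}\Big)T\le T .
\]
This proves Theorem~\ref{thm:main}(iii).

\subsection{Workshare Fairness}

Fix a $\phi$-selection $S$. We use \eqref{eq:conc} with $\pi=p_f$,
$\varepsilon=\delta/4$, and $k=\phi\delta^2T_0/32\ge\phi\delta\kappa/2$. For
$T\ge T_0$, the additive error is at most $\phi\delta T/8$.

\mypar{Ownership fairness}
Take $T\ge T_0$ consecutive records, with first timestamp $a$ and last timestamp
$b$. Let $J^\circ=[a+1,b-1]$. By timeliness, all $T$ records were mined in
$[a,b]^+$, which has at most $B$ rounds outside $J^\circ$. Thus
\[
  T\le(1+\varepsilon)\big(W(J^\circ)+\sigma FB\big)+\delta T/8 .
\]
Together with \eqref{eq:blur}, this yields
\begin{equation}\label{eq:interior}
  W(J^\circ)\ge(1-\varepsilon)T-\delta T/8-\sigma FB\ge(1-\delta/2)T .
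\end{equation}
Every workshare that $S$ mines in $J^\circ$ is certified. Its timestamp lies
strictly between $a$ and $b$, so it is inside the window. The number of these
workshares is at least
\[
  (1-\varepsilon)\phi W(J^\circ)-\phi\delta T/8\ \ge\ (1-7\delta/8)\phi T .
\]

\mypar{Prefix fairness}
Now let $T\ge T_1$, so that $\sigma F\Lambda\le\delta T/8$. All records preceding
the window have timestamps at most $a$. They are therefore in every honest chain
from round $a+\Lambda$ on, and it suffices to count the workshares mined by $S$ in
$J'=[a+\Lambda,b-1]$. By \eqref{eq:interior},
$W(J')\ge W(J^\circ)-\sigma F\Lambda\ge(1-5\delta/8)T$. The count is at least
\[
  (1-\delta/4)(1-5\delta/8)\phi T-\phi\delta T/8\ \ge\ (1-\delta)\phi T .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Reward Confirmation and Incentive Compatibility}

We now prove Theorem~\ref{thm:reward}. Fix a slot $J$ and write $W=W(J)$. We use
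\eqref{eq:conc} with $\pi=p_f$, $\varepsilon=\delta/6$, and $k=\kappa$. From
$W\ge FL\ge FL_0$ we have
\begin{equation}\label{eq:slot}
  \sigma FB\le\varepsilon W,\qquad \kappa/\varepsilon\le\varepsilon\phi W .
\end{equation}
Put $A=(1+\varepsilon)^2+\varepsilon\le1+4\varepsilon$.

\mypar{Confirmed amounts are paid}
By Lemma~\ref{lem:sandwich}, each member of $G^1_P(J)$ is certified and is paid
$1/|C(J)|\ge1/|G^3_P(J)|$. This proves (i).

\mypar{Confirmed amounts are fair}
By Lemma~\ref{lem:grades}(iii), all members of $G^3_P(J)$ were mined in $J^+$.
Hence
\[
  |G^3_P(J)|\le(1+\varepsilon)(W+\sigma FB)+\kappa/\varepsilon\le AW .
\]
Every honest workshare mined in $J$ is in $G^1_P(J)$. So $P$ confirms at least
$(1-4\varepsilon)/W=(1-2\delta/3)/W$ for it. A selection with fraction
$\psi\ge\phi$ mines at least
$(1-\varepsilon)\psi W-\kappa/\varepsilon\ge(1-2\varepsilon)\psi W$ workshares in
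$J$. Their confirmed total is at least
$(1-2\varepsilon)(1-4\varepsilon)\psi\ge(1-\delta)\psi$. This proves (ii).

\mypar{Deviations}
The coalition's workshares in $C(J)$ were mined in $J^+$. By \eqref{eq:slot}, their
number is at most
\[
  (1+\varepsilon)\psi(W+\sigma FB)+\kappa/\varepsilon\le A\psi W .
\]
Since $1-\psi\ge\phi$, the other parties have at least $(1-2\varepsilon)(1-\psi)W$
workshares in $C(J)$. The coalition is therefore paid at most
\[
  \frac{A\psi}{A\psi+(1-2\varepsilon)(1-\psi)}\le\frac{A\psi}{1-2\varepsilon}
  \le(1+6\varepsilon)\psi=(1+\delta)\psi .
\]
The second inequality holds for $\varepsilon\le1/13$, and here
$\varepsilon\le1/18$. This proves (iii).

If the coalition follows the protocol, then by (i) and (ii) it is paid at least
$(1-\delta)\psi$ in every slot. For $\delta\le1/3$ we have
$(1+\delta)/(1-\delta)\le1+3\delta$. Both bounds hold slot by slot, so they survive
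any fixed nonnegative weighting. \qed

\section{Limits of Reward Splitting}\label{sec:limits}

We show that the slot length of Theorem~\ref{thm:reward} has the right order, and
then examine the rule that splits rewards by height.

\subsection{A Lower Bound on the Slot Length}

Consider any protocol in which each honest party eventually computes, from its
view, nonnegative payouts for an interval $J$ that sum to at most $1$. Call it
\emph{$\delta$-fair on $J$} if the following holds whenever the budgets and the
corrupted set are fixed in advance. For all honest $P$ and $P'$, the expected
payout that $P$ computes for $P'$ is at least $1-\delta$ times the fraction of the
budget of $J$ held by $P'$.

For large $\kappa$, \sys{} is $\delta$-fair on each slot. This follows from the
per-workshare bound of Theorem~\ref{thm:reward}(ii) with $\phi=1$; the slack
$\delta/3$ absorbs the negligible failure probability.

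\begin{theorem}\label{thm:lower}
Let $0<\rho<1/2$ and $0<\delta\le\rho/3$. Let $J$ be an interval of $L$ rounds that
starts after round $\Delta$, and let $n\ge30L/\rho$. If a protocol is $\delta$-fair
on $J$ in the model of Section~\ref{sec:model}, then
\[
  L\ge\frac{\rho\Delta}{2\delta}.
\]
This holds even with three parties of known identities and total budget exactly $n$
in every round, provided individual budgets may vary.
\end{theorem}

\begin{proof}
Let $\Delta'=\min\{\Delta,L\}$, and let $M$ consist of the $\Delta'$ rounds just
before $J$. Let $\beta$ be the largest multiple of $2L$ with $\beta\le2\rho n/3$.
Then $\beta\ge3\rho n/5$. Define the integer budgets
\[
  y(r)=\begin{cases}
    \beta/2 & r\in M,\\
    \beta+\beta\Delta'/(2L) & r\in J,\\
    \beta & \text{otherwise,}
  \end{cases}
  \qquad z(r)=2\beta-y(r).
\]
Note that $0\le z(r)\le3\beta/2\le\rho n$.

The parties are $P,Q_1,Q_2$. Party $P$ is honest and has budget $n-2\beta$. There
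are no external inputs, and every message takes exactly $\Delta'$ rounds. In the
\emph{reference run}, both $Q_1$ and $Q_2$ follow the protocol with budget $y$.
This run violates the constraint on the total budget, and we use it only to define
a distribution of views of $P$.

For $i\in\{1,2\}$, let $E_i$ be the execution in which $Q_i$ is honest with budget
$y$, while $Q_{3-i}$ is corrupted and has budget $z$. This execution is allowed by
the model. The adversary simulates an honest $Q_{3-i}$ with budget $y$. It makes
the simulated queries in order, $z(t)$ of them in round $t$, padding with dummy
queries if needed.

To see that this is possible, let $\ell(t)=\sum_{r\le t}(z(r)-y(r))$. It is zero
before $M$ and equals $j\beta$ after the $j$-th round of $M$. It falls linearly to
zero during $J$ and then stays there. Since $y\ge\beta$ in all rounds after $M$,
\[
  0\le\ell(t)\le\sum_{r=t+1}^{t+\Delta'}y(r)\qquad\text{for all }t.
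\]
By the upper bound, a query made in round $t$ belongs to a simulated round at most
$t+\Delta'$. It depends only on messages sent by round $t$, which the rushing
adversary has seen. By the lower bound, simulated round $t$ is finished by the end
of round $t$. Its messages can thus be delivered on schedule in round $t+\Delta'$.

The view of $P$ in both $E_1$ and $E_2$ is therefore distributed as in the
reference run. Apply fairness to $P$ and $Q_1$ in $E_1$, and to $Q_2$ in $E_2$. The
three expected payouts sum to at most $1$, so
\[
  1\ge(1-\delta)\Big(\frac{n-2\beta}{n}
      +\frac{2}{n}\Big(\beta+\frac{\beta\Delta'}{2L}\Big)\Big)
   \ge(1-\delta)\Big(1+\frac{3\rho\Delta'}{5L}\Big).
\]
As $\delta<1/6$, this gives $\delta\ge\rho\Delta'/(2L)$. The case $\Delta'=L$
contradicts $\delta\le\rho/3$. Hence $\Delta'=\Delta$, and the bound follows. \qed
\end{proof}

For constant $\rho>0$ and $\sigma$, small $\delta$, and $n$ large enough to support
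the workshare rate, the shortest fair slot thus has $\Theta(\Delta/\delta)$ rounds.

\subsection{Splitting by Height}

In FairChain~\cite[Section~3]{AAKKS}, an honest workshare points to its miner's
tip. A workshare is accepted if the block it points to is within a recency window
of the block that records it, and it is assigned the height of the block it points
to. PRS divides a fixed reward per height in proportion to intrinsic work, which is
the number of leading zeros of the hash.

\begin{proposition}\label{prop:attack}
Consider FairChain with PRS on a longest-chain host, in the static case with
$\Delta=1$ and any recency window of at least three blocks. Fix $n$, $p_f$, and a
coalition with a fraction $\rho\in(0,1/2)$ of the power, and let $p\to0$. If the
coalition is honest, its expected share of the reward of a given height tends to
$\rho$. It has a strategy under which this share tends to
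\[
  f(\rho)=\frac{c\,(\ln(1/c)-1+c)}{(1-c)^2}>\rho,
  \qquad\text{where } c=\frac{\rho}{1-\rho}.
\]
\end{proposition}

\begin{proof}
The coalition discards any block it finds. It points all its workshares at the
\emph{parent} of the current tip and diffuses them at once.

Let $N_h$ be the number of rounds in which the honest tips have height $h$. These
variables are independent and geometric with parameter
$\alpha=1-(1-p)^{(1-\rho)n}$. As $p\to0$, the pair $(\alpha N_h,\alpha N_{h+1})$
converges in distribution to a pair $(E,E')$ of independent exponential variables
with mean $1$. With probability tending to $1$, there is a single block at each of
the heights $h,h+1,h+2$.

The honest workshares of height $h$ are mined during $N_h$ rounds. Those of the
coalition are mined during the following $N_{h+1}$ rounds. All of them are recorded
by height $h+2$, except possibly those of the last round. The intrinsic work of a
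workshare that is not a block has bounded variance, and its mean tends to a
constant $\omega>0$. The work of one round or one block is $o(1/\alpha)$ in
probability.

By the law of large numbers, the honest work at height $h$ is
$(1+o(1))\,\omega(1-\rho)FN_h$ and the coalition's is
$(1+o(1))\,\omega\rho FN_{h+1}$, in probability. The variable $U=E'/(E+E')$ is
uniform on $[0,1]$. Shares are bounded, so the coalition's expected share tends to
\[
  \int_0^1 g(U)\,dU=f(\rho),\qquad\text{where}\quad
  g(U)=\frac{\rho U}{Y},\quad Y=\rho U+(1-\rho)(1-U).
\]
Direct expansion gives
\[
  g(U)+g(1-U)-2\rho=\frac{\rho(1-\rho)(1-2\rho)(1-2U)^2}{Y(1-Y)},
\]
which is positive for $U\ne1/2$. Integrating shows that $f(\rho)>\rho$.

If the coalition is honest, both sides mine on height $h$ during the same rounds.
The same argument then gives the limit $\rho$. \qed
\end{proof}

For example, $f(0.1)\approx0.184$ and $f(0.25)\approx0.324$. As $\rho\to0$, we have
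$f(\rho)/\rho\sim\ln(1/\rho)$. Enlarging the eligibility windows does not affect
the strategy.

The proposition does not contradict the main theorem of~\cite{AAKKS}, which counts
workshares. It shows that the step from that theorem to an $\epsilon$-equilibrium
with arbitrarily small $\epsilon$ fails for PRS, where the value of a workshare
depends on its height. We make no claim about the deployed variant described there,
which also caps workshares and discounts stale ones.

\section{Discussion}\label{sec:discussion}

\mypar{Confirmation and settlement}
An early confirmation is a lower bound on a future payment. It is available to
parties that were online to grade the slot. The exact payment is determined on the
host within $\Lambda=O(\sigma u/\eta)$ rounds of the end of the slot, and anyone
can then recompute it from the ledger. We do not speed up the host.

\mypar{Costs}
The shortest slots need $\Theta(\kappa/(\phi\delta^2))$ workshares each. When all
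parties are honest, a workshare carries $O(\kappa+F)$ references in expectation.
These lists are needed only for grading and stay off-chain. Each committee places
$m=O(\sigma\kappa/\eta^2)$ ballots on the host, so every certified header is listed
up to $m$ times. These costs exceed those of FairChain, and we have not tuned the
constants for deployment.

\mypar{Scope}
Total power may vary only within a known band, and we do not analyze difficulty
adjustment or parties that join late. As in FruitChains, the equilibrium limits the
gain from deviating but gives no strict incentive to produce blocks or ballots. We
leave open how short a window can be under the prefix clause.

\section{Related Work}\label{sec:related}

The closest works are FairChain~\cite{AAKKS} and FruitChains~\cite{PS}. We take
from them the use of workshares, the properties to be proved, and the passage from
two-sided reward bounds to a $3\delta$-equilibrium. FruitChains-style fairness has
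been extended to variable mining power~\cite{WMYKV} and to multi-resource
consensus~\cite{Minotaur}. In these analyses too, the duration of a fair window
grows with the security parameter.

Garay, Kiayias, and Shen~\cite{GKS} introduced fast fairness. Their protocol gives
access to a replicated state machine in proportion to hashing power, in
installments of expected constant time. It also settles in expected constant time,
keeps its own clock, and tolerates a changing set of parties; \sys{} does none of
these. What we add is a fixed bound that holds for every slot, on any secure host,
together with early confirmation and a matching lower bound in $\Delta$ and
$\delta$. We know of no earlier result that combines these guarantees.

Sieve~\cite{Sieve} rejects old PoW messages by requiring them to refer to recent
honest ones. Condition (b) of our grades follows the same principle. Sieve uses
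deterministic PoW in synchronized steps and gives each node a local filtered set,
on top of which consensus is run. Accepting PoW with grades that depend on timing
goes back to Andrychowicz and Dziembowski~\cite{AD}, and graded agreement to
Feldman and Micali~\cite{FM}.

Sampling an honest majority by 2-for-1 mining is due to Garay, Kiayias, and
Leonardos~\cite{GKL}. Kiayias, Leonardos, and Shen~\cite{KLS} use reports sampled
in this way, together with median timestamps, to order transactions fairly. Our
committees apply these ideas to the mining times of workshares.

The strategy of Proposition~\ref{prop:attack} is a relative of pool hopping, which
exploits the random length of a round in proportional pools~\cite{Rosenfeld}. Under
PRS, no second pool is needed, since a miner can move its work between heights.
Finally, Colordag~\cite{Colordag} and the work of Mueller-Frank, Pan, and
Tamuz~\cite{MPT} pursue stronger equilibrium guarantees for mining. That question
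is separate from the time scale of fairness studied here.

\end{document}
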